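\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\begin{document}

\title{A sharp growth condition and a Lusin-type chattering theorem for the
relaxation of backward control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the strict and relaxed control problems for a backward stochastic
differential equation with bounded Lipschitz generator and compact action set,
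when the running cost is bounded below but unbounded in the variable $z$. Given
a continuous nondecreasing function $\Phi$, the two values agree for all
problems with running cost $O(1+\Phi(|z|))$ if and only if $\Phi$ grows at most
quadratically. Beyond this rate a gap occurs already for $dy=v\,dt+z\,dW$ with a
bounded terminal condition, and an optimal strict control can violate the
maximum principle. We then show that, under a nondegeneracy condition which is
automatic for scalar equations, a relaxed control can be approximated by strict
controls which reproduce its component $z$ exactly outside a set of arbitrarily
small measure. If in addition the terminal condition has a bounded Malliavin
derivative, the approximation holds in each $L^r$, $2\le r<\infty$, to which $z$
belongs, and costs of order $|z|^r$ produce no gap.
\end{abstract}

\section{Introduction}

The system considered in this paper is the controlled backward stochastic
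differential equation (BSDE)
\[
\left\{
\begin{array}{l}
dy_t^v=b(t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\\
y_T^v=\xi .
\end{array}
\right.
\]
Here $y^v$ takes values in $\R^n$, the generator $b$ is bounded and Lipschitz in
$(y,z)$, and the strict control $v$ takes values in a compact set $U$. Over the
class $\cU$ of such controls, one minimizes
\[
J(v)=\E\Big[g(y_0^v)+\int_0^Th(t,y_t^v,z_t^v,v_t)\,dt\Big].
\]
In the relaxed problem, $v_t$ becomes a probability measure $q_t$ on $U$, against
which $b$ and $h$ are integrated. The class of these controls is written $\cR$.

Maximum principles for backward systems go back to Peng \cite{Peng} and to
Dokuchaev and Zhou \cite{DZ}. Relaxed controls of forward diffusions were
developed by Fleming \cite{Fl} and El Karoui et al.\ \cite{EHJ}. For backward
and forward-backward systems they have been used by Bahlali \cite{B,B2},
Buckdahn et al.\ \cite{BLRT}, Baghery et al.\ \cite{BKMT} and Chen and Zhang
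\cite{CZ}, among others. Our starting point is \cite{B}, where the maximum
principle for strict controls is deduced from the relaxed one by means of the
identity
\begin{equation}\label{nogap}
\inf_{v\in\cU}J(v)=\inf_{q\in\cR}J(q).
\end{equation}
This identity is stated there for bounded $h$. It rests on chattering, that is,
on the approximation of $q$ by rapidly switching strict controls, along which
$z^v$ tends to $z^q$ in $L^2$.

As \cite{B} points out, no pointwise estimate is available for $z$. Chattering
acts on the drift, but the resulting error has to disappear by time $T$, and $z$
is what removes it. We therefore ask \emph{how much, and on how large a set,
chattering must disturb $z$}. The first half of the question decides for which
unbounded costs \eqref{nogap} holds. We have not found either half in the
literature, where the approximation results that we know \cite{B,B2} stop at
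convergence in $L^2$.

Our first result is that $L^2$ is the exact limit. Let $\Phi$ be continuous and
nondecreasing. Then \eqref{nogap} holds for all problems in which $h$ is bounded
below and $h\le C(1+\Phi(|z|))$ if and only if $\Phi(x)=O(x^2)$ at infinity
(Theorem \ref{iff}). The new part is the necessity. For instance, there is a
deterministic $\varphi\in L^2(0,T)$ such that the problem
\begin{gather*}
dy_t=v_t\,dt+z_t\,dW_t,\qquad
y_T=\int_0^T\tanh\Big(\int_0^t\varphi\,dW\Big)dt,\qquad |v_t|\le1,\\
J(v)=\E\int_0^T(z_t^4+1-v_t^2)\,dt,
\end{gather*}
has relaxed minimum $0$ and a positive strict minimum. Both are attained, and
the optimal strict control violates the maximum condition at every time. The
same gap occurs when $y_T=\int_0^Tu_t\,dt$ for a generic control $u$, in the
sense of Baire (Theorem \ref{gap}).

In deterministic control, relaxation gaps are known to be caused by endpoint or
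state constraints; see Palladino and Vinter \cite{PV}. Here there is no
constraint, and the state equation is well posed for every control. The failure
of the maximum condition recalls the minimizers of Ball and Mizel \cite{BM}.
Delbaen, Hu and Bao \cite{DHB} found the same quadratic threshold for another
question, the well-posedness of uncontrolled BSDEs with a convex
\emph{generator}. In our examples the generator does not depend on $z$, and the
optimal trajectory has $z=0$.

Our second result (Theorem \ref{lusin}) is positive. It assumes that the system
is nondegenerate: at each stopping time, the attainable states either affinely
span $\R^n$ or have merged for good. This always holds if $n=1$. It holds in any
dimension if $b$ is $C^1$ in $(y,z)$ and no set $b(t,y,z,U)$ lies in a
hyperplane. Every relaxed control can then be approximated, in state and (for
$h$ of quadratic growth) in cost, by strict controls such that
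\[
z^v=z^q\quad\text{outside a subset of $[0,T]\times\Omega$ of arbitrarily small
measure.}
\]
If moreover $\xi$ has a bounded Malliavin derivative and $z^q\in L^r$, with
$2<r<\infty$, then $z^v$ can also be taken close to $z^q$ in $L^r$. This restores
\eqref{nogap} for costs of order $|z|^r$, with no convexity assumption.

The usual stability estimates give neither of these conclusions, because they do
not locate the correction to $z$ in time. We build the trajectory forward
instead, treating $z$ as a second control as in Kohlmann and Zhou \cite{KZ}. The
accumulated error is repeatedly exchanged, by a short martingale excursion, for a
small probability of being sent to one of finitely many reference trajectories.
This is a variant of the splitting of Aumann and Maschler \cite{AM}. It is
related to the convexity of the set of attainable states, noted by \.{I}\c{s}eri
and Zhang \cite{IZ}. The difficulty is to make the excursions hit their moving
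targets exactly, under a nonlinear drift and at a finite cost in $L^r$.

Section 2 contains the assumptions and two basic estimates. Section 3 proves the
growth criterion, and Section 4 the approximation theorem.

\medskip
We write $x\cdot x'$ for the scalar product, $A^*$ for the transpose and
$\mathbf e_i$ for the vectors of the canonical basis. The letter $C$ stands for
constants which may change from line to line.

\section{Formulation of the problem}

Let $W$ be the coordinate process of the $d$-dimensional Wiener space
$(\Omega,\F,\mathcal P)$ over $[0,T]$, and $(\F_t)$ its augmented filtration.
Stopping times take values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\F_\tau]$. We
put $\nu=dt\otimes\mathcal P$ and denote the norm of $L^r(\nu)$ by
$\|\cdot\|_r$. The space $\mathcal S^2$ consists of the continuous adapted
processes with $\E\sup_t|y_t|^2<\infty$. The action set $U\subset\R^m$ is
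compact and nonempty.

\subsection{The strict and relaxed problems}

\begin{definition}
The sets $\cU$ of strict controls and $\cR$ of relaxed controls consist of the
progressive processes with values in $U$ and in the probability measures on $U$,
respectively. We identify $v\in\cU$ with $\delta_v\in\cR$.
\end{definition}

For a function $f$ on $U$, we abbreviate $\int_Uf(a)\,q_t(da)$ to $f(q_t)$. The
trajectory $(y^q,z^q)$ and the cost of $q\in\cR$ are given by
\begin{gather}
dy_t^q=b(t,y_t^q,z_t^q,q_t)\,dt+z_t^q\,dW_t,\qquad y_T^q=\xi,\label{bsde}\\
J(q)=g(y_0^q)+\E\int_0^Th(t,y_t^q,z_t^q,q_t)\,dt.\label{cost}
\end{gather}
The following assumption is in force throughout.

\medskip\noindent\textbf{(A)} The variable $\xi$ belongs to $L^2(\F_T;\R^n)$, and
$g$ is continuous. The functions $b$ and $h$ are Borel on
$[0,T]\times\R^n\times\R^{n\times d}\times U$ and continuous in $(y,z,a)$. The
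function $h$ is bounded below, $|b|\le B$, and $b$ is $L$-Lipschitz in $(y,z)$.

\medskip
Then \eqref{bsde} has a unique solution in $\mathcal S^2\times L^2(\nu)$ (see
\cite{EPQ}), and $J(q)\in(-\infty,+\infty]$. For $2\le r<\infty$, we shall also
use the growth condition
\begin{equation}
h(t,y,z,a)\le C(1+|y|^2+|z|^r).\tag{G$_r$}
\end{equation}
The hypotheses of \cite[Section 4]{B} imply (A) and (G$_2$).

\subsection{Basic estimates}

Put $\Delta=2BT$. The difference $y_\tau^q-y_\tau^{q'}$ is the conditional
expectation of a variable bounded by $2B(T-\tau)$, whose conditional variance is
$\E_\tau\int_\tau^T|z^q-z^{q'}|^2dt$. Hence
\begin{equation}\label{diff}
|y_t^q-y_t^{q'}|\le\Delta,\qquad
\E_\tau\int_\tau^T|z_t^q-z_t^{q'}|^2dt\le\Delta^2 .
\end{equation}
We also recall the classical a priori estimate \cite[Proposition 3.2]{BDHPS}, in
conditional form. Let $(e,\zeta)\in\mathcal S^2\times L^2(\nu)$ satisfy
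$de=\beta\,dt+\zeta\,dW$, with $|\beta|\le L(|e|+|\zeta|)+f$ and $f\geq 0$. Then
\begin{equation}\label{apriori}
\E_\tau\Big[\sup_{t\ge\tau}|e_t|^2+\int_\tau^T|\zeta_t|^2dt\Big]
\le C\,\E_\tau\Big[|e_T|^2+\Big(\int_\tau^Tf_t\,dt\Big)^2\Big],
\end{equation}
where $C$ depends only on $L$ and $T$.

\section{A necessary and sufficient growth condition}

\subsection{Preliminary results}

We need a chattering lemma whose error bound holds almost surely. Its proof uses
the extremal aiming rule of Krasovskii and Subbotin \cite{KS}.

\begin{lemma}\label{chatter}
Let $f(t,\omega,a)$ be vector valued, progressive in $(t,\omega)$ and continuous
in $a$, with $\int_0^T\max_a|f(t,a)|\,dt<\infty$ a.s. Let $q\in\cR$, let $\tau$
be a stopping time, and let $\eta>0$ be $\F_\tau$-measurable. Then there is
$v\in\cU$ such that
\[
A_t=\int_\tau^t\big(f(s,v_s)-f(s,q_s)\big)\,ds
\]
satisfies $|A_t|\le\eta$ for all $t\in[\tau,T]$, a.s.
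\end{lemma}

\begin{proof}
Put $\eta_j=\eta/(2j)$ and $\tau_0=\tau$. Let $\tau_j$ be the first $t$ at which
$2\int_{\tau_{j-1}}^t\max_a|f|\,ds=\eta_j$, or $T$ if there is none. Since
$\sum\eta_j=\infty$, almost surely $\tau_j=T$ for large $j$. On
$[\tau_{j-1},\tau_j)$, let $v_t$ be a measurable minimizer of
$a\mapsto A_{\tau_{j-1}}\cdot f(t,a)$. For $t\in[\tau_{j-1},\tau_j]$ we have
$A_{\tau_{j-1}}\cdot(A_t-A_{\tau_{j-1}})\le0$, and so
$|A_t|^2\le|A_{\tau_{j-1}}|^2+\eta_j^2$. The result follows from
$\sum\eta_j^2\le\eta^2$.
\end{proof}

\subsection{Sufficiency of quadratic growth}

\begin{theorem}\label{quad}
Assume {\rm(G$_2$)}, and let $q\in\cR$. There are strict controls $v^\eta$,
$\eta>0$, such that for every stopping time $\tau$,
\begin{equation}\label{bmo}
|y_\tau^{v^\eta}-y_\tau^q|^2+\E_\tau\int_\tau^T|z_t^{v^\eta}-z_t^q|^2dt\le C\eta^2,
\end{equation}
and $J(v^\eta)\to J(q)$ as $\eta\to0$. In particular, \eqref{nogap} holds.
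\end{theorem}

\begin{proof}
Write $(y,z)=(y^q,z^q)$. Apply Lemma \ref{chatter} at time $0$ to
$f(t,a)=(b,h)(t,y_t,z_t,a)$. This gives a control $v=v^\eta$ and a process
$A=(A^b,A^h)$. The process $e=y^v-y-A^b$ satisfies $|e_T|\le\eta$ and
\[
de_t=\big[b(t,y_t^v,z_t^v,v_t)-b(t,y_t,z_t,v_t)\big]dt+(z_t^v-z_t)\,dW_t .
\]
Its drift is bounded by $L(|e|+|z^v-z|)+L\eta$, so \eqref{apriori} gives
\eqref{bmo}. Next,
\[
J(v)-J(q)=g(y_0^v)-g(y_0)+\E A_T^h
+\int\big[h(t,y^v,z^v,v)-h(t,y,z,v)\big]d\nu .
\]
As $\eta\to0$, the last integrand tends to $0$ in measure, because $h(t,\cdot)$
is continuous and $U$ is compact. It is uniformly integrable by (G$_2$) and
\eqref{bmo}. Thus $J(v^\eta)\to J(q)$.
\end{proof}

\begin{remark}
Theorem \ref{quad} contains Lemmas 14 and 15 of \cite{B}. We have given a proof
because the one in \cite{B} uses the convergence of $f(t,v_t)$ to $f(t,q_t)$ for
almost every $t$ (Lemma 13 there), which fails for $U=\{-1,1\}$, $f=a$ and
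$q_t=\frac12(\delta_{-1}+\delta_1)$. The principle that convergence of the
integrated drift is enough is due to Hu and Peng \cite{HP}.
\end{remark}

\subsection{Necessity of quadratic growth}

In this subsection, $\Phi:[0,\infty)\to[0,\infty)$ is continuous and
nondecreasing, $\Phi(0)=0$, and
\begin{equation}\label{super}
\limsup_{x\to\infty}\Phi(x)/x^2=\infty .
\end{equation}
Let $n=d=1$. Denote by $\mathcal B$ the set of progressive processes with values
in $[-1,1]$, which is a complete metric space for $\|\cdot\|_2$. With
$u\in\mathcal B$ we associate the system
\begin{equation}\label{model}
dy_t^q=\bar q_t\,dt+z_t^q\,dW_t,\qquad y_T^q=\int_0^Tu_t\,dt,
\end{equation}
where $q$ is a relaxed control on $[-1,1]$ and $\bar q_t=\int a\,q_t(da)$. Note
that $z^q=0$ whenever $\bar q=u$.

\begin{definition}
The process $u$ is rigid if $\E\int_0^T\Phi(|z_t^q|)\,dt<\infty$ implies
$\bar q=u$, $\nu$-a.e.
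\end{definition}

We shall see that $u$ is rigid if, at any time, a very short increment of $W$ may
force it to stay near $1$, or near $-1$, until $T$. Choose $x_j\to\infty$ with
$0<\Phi(x_j)/x_j^2\to\infty$, and put
\[
l_j=\frac1{x_j\sqrt{\Phi(x_j)}},\qquad
m_j=\Big(\frac{x_j^2}{\Phi(x_j)}\Big)^{1/4},\qquad
G_{t,j}=\frac{W_{t+l_j}-W_t}{\sqrt{l_j}} .
\]
Both $l_j$ and $m_j$ tend to $0$. For $t<T$ and $\iota\in\{-1,1\}$, define
\[
I_{t,\iota}(u)=\inf_{j,\psi}\Big\{
\E\Big[\psi(G_{t,j})\int_{t+l_j}^T(1-\iota u_s)\,ds\Big]+2l_j+\Lip(\psi)\,m_j\Big\}.
\]
The infimum is over the $j$ with $t+l_j<T$ and the Lipschitz functions $\psi\ge0$
with $\E\psi(G_{t,j})=1$.

\begin{lemma}\label{crit}
If $I_{t,\iota}(u)=0$ for every rational $t\in[0,T)$ and both signs $\iota$, then
$u$ is rigid.
\end{lemma}

\begin{proof}
Let $z=z^q$ satisfy $K=\int\Phi(|z|)\,d\nu<\infty$. Then
$\nu(|z|>x_j)\le K/\Phi(x_j)$, and the Cauchy--Schwarz inequality gives
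\begin{equation}\label{short}
\frac1{\sqrt{l_j}}\,\E\int_t^{t+l_j}|z_s|\,ds
\le x_j\sqrt{l_j}+\frac{\|z\|_2\sqrt K}{\sqrt{l_j\Phi(x_j)}}
=\big(1+\|z\|_2\sqrt K\big)m_j .
\end{equation}
Put $e_t=y_t^q-\int_0^tu_s\,ds$. We have $de=(\bar q-u)\,dt+z\,dW$ and $e_T=0$.
Since $|\bar q|\le1$,
\begin{equation}\label{room}
\iota e_t=\E_t\int_t^T\iota(u_s-\bar q_s)\,ds\ge-\E_t\int_t^T(1-\iota u_s)\,ds .
\end{equation}
Fix $t,j,\psi$ and write $\Psi=\psi(G_{t,j})$. By the Clark--Ocone formula,
$\Psi=1+\int_t^{t+l_j}\kappa_s\,dW_s$ with $|\kappa|\le\Lip(\psi)/\sqrt{l_j}$.
Therefore
\[
\E_t[\Psi e_{t+l_j}]=e_t+\E_t\Big[\Psi\int_t^{t+l_j}(\bar q_s-u_s)\,ds\Big]
+\E_t\int_t^{t+l_j}\kappa_sz_s\,ds .
\]
Together with \eqref{room} at time $t+l_j$, this yields
\[
-\iota e_t\le\E_t\Big[\Psi\int_{t+l_j}^T(1-\iota u_s)\,ds\Big]+2l_j
+\frac{\Lip(\psi)}{\sqrt{l_j}}\,\E_t\int_t^{t+l_j}|z_s|\,ds .
\]
The right side is nonnegative. By \eqref{short}, we obtain
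\[
\E(\iota e_t)^-\le\big(1+\|z\|_2\sqrt K\big)I_{t,\iota}(u).
\]
Hence $e$ vanishes at all rational times. It is continuous, so it vanishes
identically, and so does its drift $\bar q-u$.
\end{proof}

\begin{lemma}\label{rigid}
{\rm(i)} The rigid processes $u$ with $\nu(|u|<1)>0$ form a residual subset of
$\mathcal B$.

{\rm(ii)} There is a deterministic $\varphi\in L^2(0,T)$, $\varphi\geq 0$, such
that $u_t=\tanh\big(\int_0^t\varphi\,dW\big)$ is rigid.
\end{lemma}

\begin{proof}
For $R>0$, put $\psi_{R,\iota}(x)=c_R(\iota x-R)^+$, where $c_R$ makes the
standard Gaussian mean equal to $1$. Its Lipschitz constant is $c_R$.

(i) The function $I_{t,\iota}$ is an infimum of continuous functions on
$\mathcal B$, so $\{I_{t,\iota}<1/k\}$ is open. To see that this set is dense,
fix $u$ and $R$, and choose $j$ with $t+l_j<T$ and $2l_j+c_Rm_j<1/k$. Let $u'$ be
equal to $\iota$ on $(t+l_j,T]\times\{\iota G_{t,j}>R\}$ and to $u$ elsewhere.
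Testing with $\psi_{R,\iota}$ gives $I_{t,\iota}(u')<1/k$, while
\[
\|u'-u\|_2^2\le4T\,\mathcal P(G_{t,j}>R)\longrightarrow0\qquad(R\to\infty).
\]
By Lemma \ref{crit}, the rigid processes form a residual set. The set
$\{u:|u|=1\ \nu\text{-a.e.}\}$ is closed, and it has empty interior because
$(1-\theta)u\to u$ as $\theta\downarrow0$.

(ii) Let $(t_k)_{k\ge1}$ list the rationals of $[0,T)$, each one infinitely
often. Choose $j_k$ such that $t_k+l_{j_k}<T$ and
$2l_{j_k}+c_{4^k}m_{j_k}\le1/k$. Put
\[
\varphi=\sum_{k\ge1}\frac{2^{-k}}{\sqrt{l_{j_k}}}\,\mathbf 1_{[t_k,t_k+l_{j_k}]},
\qquad X_t=\int_0^t\varphi\,dW .
\]
The norm of $\varphi$ in $L^2(0,T)$ is at most $1$. Let $G=G_{t_k,j_k}$ and
$s\ge t_k+l_{j_k}$. Then $X_s=\beta G+X'$, where $\beta=\E[X_sG]\ge2^{-k}$ and
$X'$ is centered Gaussian, independent of $G$, with variance at most $1$. Since
$1-\tanh x\le2e^{-2x}$,
\[
\E\big[\psi_{4^k,\iota}(G)(1-\iota\tanh X_s)\big]
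\le2e^2\,\E\big[\psi_{4^k,\iota}(G)e^{-2\beta\iota G}\big]\le2e^2\exp(-2^{k+1}).
\]
Thus $I_{t_k,\iota}(u)\le2Te^2\exp(-2^{k+1})+1/k$ for all $k$, and Lemma
\ref{crit} applies.
\end{proof}

\begin{theorem}\label{gap}
(Relaxation gap) Assume \eqref{super}. Consider the system \eqref{model} with
$g=0$, where $u$ is any of the processes in Lemma \ref{rigid}.

{\rm(i)} If $U=\{-1,1\}$ and $h=\Phi(|z|)$, then $\min_\cR J=0$, while
$J(v)=+\infty$ for every $v\in\cU$.

{\rm(ii)} If $U=[-1,1]$ and $h=\Phi(|z|)+1-a^2$, then $u$ is the unique optimal
strict control, and
\[
\min_\cR J=0<\E\int_0^T(1-u_t^2)\,dt=\min_\cU J .
\]

{\rm(iii)} In {\rm(ii)}, take $\Phi(x)=x^4$ and $u$ as in Lemma
\ref{rigid}{\rm(ii)}. Let $H=pb-h$. Then, at every time, $u_t$ fails to maximize
$a\mapsto H(t,y_t^u,z_t^u,a,p_t)$ on $U$, whatever the value of $p_t$.
\end{theorem}

\begin{proof}
In both (i) and (ii) we have $J\ge0$, and the relaxed control
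\[
q_t=\tfrac12(1+u_t)\,\delta_1+\tfrac12(1-u_t)\,\delta_{-1}
\]
has $\bar q=u$, $z^q=0$ and $J(q)=0$. By rigidity, a strict control of finite
cost is equal to $u$. In (i) this is impossible, since $\nu(|u|<1)>0$. In (ii),
$u$ is admissible and $z^u=0$, which gives the stated value. In (iii), the
function to be maximized is $p_ta+a^2-1$. It is strictly convex, whereas
$|u_t|<1$.
\end{proof}

Thus the maximum principle for strict controls \cite[Theorem 18]{B} does not
extend to smooth costs of quartic growth in $z$. Theorems \ref{quad} and
\ref{gap} together give the announced criterion.

\begin{theorem}\label{iff}
(Sharp growth condition) Let $\Phi:[0,\infty)\to[0,\infty)$ be any continuous
nondecreasing function. The following are equivalent.

{\rm(i)} The identity \eqref{nogap} holds for all data which satisfy {\rm(A)} and
$h\le C(1+\Phi(|z|))$ for some $C$.

{\rm(ii)} $\limsup_{x\to\infty}\Phi(x)/x^2<\infty$.
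\end{theorem}

\begin{proof}
If (ii) holds, such data satisfy (G$_2$), and Theorem \ref{quad} applies.
Otherwise, apply Theorem \ref{gap} to $\Phi-\Phi(0)$.
\end{proof}

\section{Strict controls which preserve $z$ outside a small set}

\begin{definition}\label{nondeg}
The system is nondegenerate if it has the following property. Let $\tau$ be a
stopping time, and $\ell$ a bounded $\F_\tau$-measurable vector such that the
random variable $\ell\cdot y_\tau^q$ does not depend on $q\in\cR$. Then any two
trajectories $y^q,y^{q'}$ coincide on $[\tau,T]$, a.s.\ on $\{\ell\ne0\}$.
\end{definition}

We fix an exponent $2\le r<\infty$ for the whole section. When $r>2$, and only
then, we assume that $\xi$ has a bounded Malliavin derivative:
\begin{equation}\label{mall}
\xi\in\mathbb D^{1,2}\qquad\text{and}\qquad|D_t\xi|\le C\quad\nu\text{-a.e.}
\end{equation}
This holds if $\xi$ is a Lipschitz functional of $W$ for the uniform norm; see
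Cheridito and Nam \cite[Proposition 3.2]{CN}.

\subsection{Preliminary results}

\begin{lemma}\label{suff}
The system is nondegenerate in each of the following cases.

{\rm(i)} $n=1$.

{\rm(ii)} $b$ is $C^1$ in $(y,z)$, and none of the sets $b(t,y,z,U)$ is contained
in an affine hyperplane.
\end{lemma}

\begin{proof}
(i) Let $y^+$ and $y^-$ solve \eqref{bsde} with the drifts $\min_ab$ and
$\max_ab$. By measurable selection, they are trajectories of strict controls. By
the comparison theorem \cite{EPQ}, $y^-\le y^q\le y^+$ for all $q$. The
difference $e=y^+-y^-$ satisfies
$de=(\alpha e+\beta\cdot\zeta-f)\,dt+\zeta\,dW$, with $\alpha,\beta$ bounded and
$f\ge0$. Let $dp=-p(\alpha\,dt+\beta\,dW)$ and $p_0=1$. Then $pe$ is a nonnegative
supermartingale, so it stays at $0$ once it is there. Finally, $e_\tau=0$ on
$\{\ell\ne0\}$.

(ii) We use the convex perturbation of \cite{B}. Fix $\mu,q\in\cR$, and evaluate
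$b$ and its derivatives along $(t,y_t^\mu,z_t^\mu)$. By \eqref{apriori} and
dominated convergence, $(y^{\mu+\theta(q-\mu)}-y^\mu)/\theta$ converges in
$\mathcal S^2$, as $\theta\downarrow0$, to the solution of
\[
d\tilde y=\big[b_y(\mu)\tilde y+b_z(\mu)\tilde z+b(q)-b(\mu)\big]dt+\tilde z\,dW,
\qquad\tilde y_T=0 .
\]
Hence $\ell\cdot\tilde y_\tau=0$. Let $p$ solve
$-dp=b_y(\mu)^*p\,dt+b_z(\mu)^*p\,dW$ on $[\tau,T]$, with $p_\tau=\ell$. It\^o's
formula for $p\cdot\tilde y$ gives
\[
\E\int_\tau^Tp_t\cdot\big(b(q_t)-b(\mu_t)\big)\,dt=0 .
\]
Take for $q_t$ a maximizer, and then a minimizer, of $a\mapsto p_t\cdot b(a)$. It
follows that this function is constant for almost every $t>\tau$. By hypothesis
$p_t=0$ at such times, and by continuity $\ell=0$ on $\{\tau<T\}$.
\end{proof}

We next choose reference controls. It is known that \eqref{mall} leads to a
bounded $z$ when the generator is Malliavin differentiable with a suitably
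bounded derivative \cite{CN}. Switching controls do not have this regularity, so
we argue directly.

\begin{lemma}\label{ref}
There is a sequence $(u^i)_{i\ge0}$ in $\cU$, with trajectories $(y^i,z^i)$, such
that every $y^q$, $q\in\cR$, lies in the $\mathcal S^2$-closure of
$\{y^i:i\ge0\}$. Under \eqref{mall}, it can be chosen so that each $z^i$ is
bounded.
\end{lemma}

\begin{proof}
The first assertion follows from Theorem \ref{quad}, applied with $h=0$, and the
separability of $\mathcal S^2$. By \eqref{apriori}, convergence of strict controls
in measure implies convergence of their trajectories. It therefore suffices to
show that, under \eqref{mall}, the controls with bounded $z$ are dense in $\cU$
for convergence in measure.

Step controls with finitely many values $a_1,\dots,a_N$ are dense. Consider one,
equal to $a_l$ on $[t_j,t_{j+1})\times A_{jl}$, where $(A_{jl})_l$ is an
$\F_{t_j}$-measurable partition. Approximate $(\mathbf 1_{A_{jl}})_l$ in $L^1$ by
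a probability vector $(\pi_{jl})_l$ which is a Lipschitz function of the path
stopped at $t_j$. Let $u$ take the values $a_1,\dots,a_N$ in turn on
$[t_j,t_{j+1})$, for the durations $\pi_{jl}(t_{j+1}-t_j)$. Then $u$ is close in
measure to the step control, and
\begin{equation}\label{lipu}
\int_0^T\mathbf 1_{\{u_t(\omega)\ne u_t(\omega')\}}\,dt
\le C\sup_t|\omega_t-\omega'_t| .
\end{equation}

Let $(y,z)=(y^u,z^u)$. We show that $z$ is bounded; constants may depend on $u$.
Fix $s<t$, $\theta>0$ and $j\le d$, and let
$k=\theta\,\mathbf e_j\int_0^\cdot\mathbf 1_{[s,t]}$. By \eqref{mall},
$|\xi(W+k)-\xi(W)|\le C\theta(t-s)$. By the Clark--Ocone formula, $\xi$ has
moments of all orders, and hence so do $\sup|y|$ and $\int_0^T|z|^2dt$. The
Cameron--Martin theorem now shows that $(y,z)(W+k)$ is square integrable and
solves on $[t,T]$ the BSDE with data $\xi(W+k)$ and $u(W+k)$. By \eqref{apriori}
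and \eqref{lipu},
\[
|y_t(W+k)-y_t(W)|\le C\theta(t-s).
\]
On the other hand,
\[
\E_s\,y_t(W+k)=\E_s\big[y_t\exp\big(\theta(W_t^j-W_s^j)-\tfrac12\theta^2(t-s)\big)\big].
\]
Differentiating at $\theta=0$, we get $|\E_s[y_t(W_t^j-W_s^j)]|\le C(t-s)$. By
\eqref{bsde}, this conditional expectation differs from
$\E_s\int_s^tz_{t'}\mathbf e_j\,dt'$ by at most $B(t-s)^{3/2}$. So the averages
$(t-s)^{-1}\E_s\int_s^tz_{t'}\,dt'$ are bounded uniformly in $s$ and $t$. Along
the dyadic partitions they converge to $z$ in $L^2(\nu)$, and $z$ is bounded.
\end{proof}

From now on this sequence is fixed, with bounded $z^i$ if $r>2$. We denote by
$C_M$ constants which depend only on $M$, $r$, the data and this sequence. For
$M\ge1$, put
\[
Q_t^M=\sum_{i=1}^M2^{-i}(y_t^i-y_t^0)(y_t^i-y_t^0)^*,\quad
\Gamma_t^M=\det Q_t^M,\quad
\Lambda_t^M=1+\sum_{i=1}^M|z_t^i-z_t^0| .
\]
By \eqref{diff}, $Q^M$ and $\Gamma^M$ increase and converge uniformly to bounded
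continuous processes $Q^\infty$ and $\Gamma^\infty$, which vanish at $T$. Using
\eqref{diff} if $r=2$, and the boundedness of $\Lambda^M$ if $r>2$, we have
\begin{equation}\label{Lam}
(\Lambda^M)^r\le C_M(\Lambda^M)^2,\qquad
\E_\tau\int_\tau^T(\Lambda_t^M)^r\,dt\le C_M .
\end{equation}

Define a probability vector $\alpha^M$ on $\{0,\dots,M\}$ by
$\alpha_i^M=2^{-i-1}$ for $1\le i\le M$ and $\alpha_0^M=\frac12+2^{-M-1}$. Put
$\lambda_M=2^{-M-2}$, so that $\alpha_i^M\ge2\lambda_M$ for all $i$. Let
\[
c_t^M=\sum_{i=0}^M\alpha_i^My_t^i,\qquad
\Sigma_t^M=\Big\{\sum_{i=0}^M\pi_iy_t^i:\ \sum_i\pi_i=1,\ \pi_i\ge\tfrac12\alpha_i^M\Big\}.
\]
The processes $c^M$ also converge uniformly. Finally, put
$\rho^M=\kappa_M\Gamma^M$, where the constant $\kappa_M>0$ is so small that
$\rho^M\le1$ and
\begin{equation}\label{bary}
|x|\le\rho_t^M\ \Longrightarrow\ x=\sum_{i=0}^M\beta_iy_t^i
\quad\text{with}\quad\sum_i\beta_i=0,\quad|\beta_i|\le\tfrac12\lambda_M^2 .
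\end{equation}
This is possible because one can take
$\beta_i=2^{-i}(y_t^i-y_t^0)\cdot(Q_t^M)^{-1}x$ for $i\ge1$, and
$|(Q_t^M)^{-1}|\le C/\Gamma_t^M$. It follows from \eqref{bary} that
\begin{equation}\label{ball}
\{x:|x-c_t^k|\le\rho_t^M\}\subset\Sigma_t^k\qquad\text{for all }k\ge M .
\end{equation}

\subsection{Splitting and landing}

A \emph{forward solution} on a stochastic interval is a progressive pair $(Y,Z)$,
with $Y$ continuous and $\int|Z|^2dt<\infty$ a.s., such that
\[
dY_t=b(t,Y_t,Z_t,v_t)\,dt+Z_t\,dW_t
\]
on that interval, for some strict control $v$. A forward solution on $[0,T]$ with
$Y_T=\xi$ and $Z\in L^2(\nu)$ is equal to $(y^v,z^v)$.

In the next two lemmas $M$ is fixed, and we drop it from
$\rho,\Lambda,\alpha,\lambda$. Both lemmas may be applied on an event of
$\F_\tau$.

\begin{lemma}\label{split}
(Splitting) Let $\tau$ be a stopping time with $\rho_\tau>0$. Let $x$ and $c$ be
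finite convex combinations of trajectories $y^q$, with $\F_\tau$-measurable
weights, and let $z^x$ and $z^c$ be the same combinations of the $z^q$. Let
$s\in(0,1)$ and $Y_\tau$ be $\F_\tau$-measurable, with
\begin{equation}\label{start}
|Y_\tau-(1-s)x_\tau-sc_\tau|\le\tfrac12s^2\rho_\tau .
\end{equation}
Then there are a stopping time $\tau'>\tau$ such that $\rho>0$ on $[\tau,\tau']$,
an event $F\in\F_{\tau'}$, and a forward solution on $[\tau,\tau']$ starting from
$Y_\tau$, with the following properties.

{\rm(i)} $Y_{\tau'}=x_{\tau'}$ outside $F$, and
$|Y_{\tau'}-c_{\tau'}|\le\rho_{\tau'}$ on $F$.

{\rm(ii)} The distance from $Z_t$ to the segment $[z_t^x,z_t^c]$ is at most
$C_M\Lambda_t/\rho_t$.

{\rm(iii)} We have $\E_\tau\rho_{\tau'}^{2-r}\le2\rho_\tau^{2-r}$, and
\begin{equation}\label{lyap}
\E_\tau\Big[\mathbf 1_F\,\rho_{\tau'}^{2-r}+\int_\tau^{\tau'}\Lambda_t^2\rho_t^{-r}dt\Big]
\le(1+\lambda)\,s\,\rho_\tau^{2-r}.
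\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the form of the solution.} The drifts $\beta^x,\beta^c$ of $x,c$ are
bounded by $B$, and $|c-x|\le\Delta$. Since $\rho$ is a polynomial in the bounded
processes $y^i-y^0$, we have
\[
d\rho=\beta^\rho dt+\zeta^\rho dW,\qquad
|\beta^\rho|\le C_M\Lambda^2,\qquad|\zeta^\rho|\le C_M\Lambda .
\]
Fix $a_0\in U$ and put $\sigma=K\Lambda/\rho$, where $K$ is a large constant of
the type $C_M$. We look for $Y$ in the form
\[
Y=x+S(c-x)+\rho S^2w,\qquad dS=\iota\sigma\,dW^1,\qquad S_\tau=s .
\]
Here $\iota$ is a progressive process with values $\pm1$, and $w$ is absolutely
continuous. By \eqref{start}, $|w_\tau|\le\frac12$. Suppose that $\rho>0$ and
$0<S<1$. By It\^o's formula, $(Y,Z)$ is a forward solution for the constant
control $a_0$ provided that
\begin{gather}
Z=(1-S)z^x+Sz^c+\iota\sigma(c-x+2\rho Sw)\mathbf e_1^*+S^2w\zeta^\rho,\label{Z}\\
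\rho S^2\dot w=-\rho\sigma^2w+\chi(t,w)-\iota\sigma(z^c-z^x)\mathbf e_1,\label{ode}
\end{gather}
where
\[
\chi(t,w)=b(t,Y,Z,a_0)-(1-S)\beta^x-S\beta^c
-\big(S^2\beta^\rho+2\iota\sigma S\zeta^\rho\mathbf e_1\big)w .
\]
Once $\iota$ is given, \eqref{ode} is a pathwise differential equation. It is
Lipschitz in $w$, with coefficients which are integrable on compact intervals
where $\rho S>0$. For $|w|\le1$ and $K$ large,
\begin{equation}\label{chi}
|\chi|\le C_M(1+K)\Lambda^2/\rho\le\tfrac14K^2\Lambda^2/\rho=\tfrac14\rho\sigma^2 .
\end{equation}
In particular, as long as $|w|\le1$,
\[
|\dot w|\le\Theta:=\frac{2\rho\sigma^2+\sigma|z^c-z^x|}{\rho S^2}.
\]

\emph{Step 2: the choice of the sign.} The last term of \eqref{ode} need not be
dominated by the first one, and we use $\iota$ to make it point inward. Put
$t_0=\tau$ and $\eta_j=1/(8(j+1))$. Given $t_j$ and $w_j=w_{t_j}$, choose
$\iota_t$ after $t_j$ so that
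\[
\iota_t\,w_j\cdot(z_t^c-z_t^x)\mathbf e_1\ge0 .
\]
This determines $S$, and then $w$. Let $t_{j+1}$ be the time at which
$\int_{t_j}^t\Theta$ reaches $\eta_j$. The procedure ends if $S$ reaches $0$ or
$1$, or if $\rho$ reaches $0$. Let $\tau'$ be the time at which it ends, or
$\lim t_j$ if it has infinitely many steps.

We claim that
\begin{equation}\label{wj}
|w_j|^2\le(5/8)^2+\sum_{i<j}\eta_i^2 .
\end{equation}
This is true for $j=0$. If it holds at $j$, then $|w_j|<3/4$, so that
$|w-w_j|\le\eta_j\le1/8$ and $|w|<1$ throughout the next step. If $|w_j|\le1/2$,
then $|w_{j+1}|\le5/8$. If $|w_j|>1/2$, then $w_j\cdot w\ge\frac38|w_j|$, and
\eqref{ode} and \eqref{chi} give $w_j\cdot\dot w\le0$. In that case
$|w_{j+1}|^2\le|w_j|^2+\eta_j^2$. This proves \eqref{wj}, and shows that $|w|\le1$
on $[\tau,\tau')$. Property (ii) follows from \eqref{Z}.

\emph{Step 3: the end of the excursion.} On $[\tau,\tau')$, $S$ is a bounded local
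martingale. Hence it has a limit $S_{\tau'}$, and its quadratic variation
$K^2\int_\tau^{\tau'}\Lambda^2\rho^{-2}dt$ is finite. By It\^o's formula,
$\log\rho$ then has a finite limit at $\tau'$, that is, $\rho_{\tau'}>0$. If
$0<S_{\tau'}<1$, there would be infinitely many steps while $\Theta$ would be
integrable on $[\tau,\tau']$. This contradicts $\sum\eta_j=\infty$. So
$S_{\tau'}\in\{0,1\}$. By (ii), $\int_\tau^{\tau'}|Z|^2dt<\infty$, and the forward
solution extends to $\tau'$. Property (i) holds with $F=\{S_{\tau'}=1\}$.

\emph{Step 4: the estimates.} Let $\psi(S)$ be either $1+\lambda S(1-S)$ or
$S+\lambda S(1-S)$. In both cases $\psi''=-2\lambda$, and the drift of
$\psi(S)\rho^{2-r}$ is at most
\[
\big(-\lambda K^2+C_M(1+K)\big)\Lambda^2\rho^{-r}\le-\Lambda^2\rho^{-r}
\]
for $K$ large. Thus $\psi(S)\rho^{2-r}+\int_\tau^\cdot\Lambda^2\rho^{-r}dt$ is a
nonnegative local supermartingale on $[\tau,\tau']$. By Fatou's lemma, the two
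choices of $\psi$ give the two inequalities in (iii).
\end{proof}

By repeated splitting, a point well inside the convex hull of the reference
trajectories can be steered exactly onto one of them.

\begin{lemma}\label{land}
(Landing) Let $\tau$ be a stopping time with $\rho_\tau>0$. Let
$Y_\tau=\sum_{i=0}^M\pi_iy_\tau^i$, where $\pi$ is an $\F_\tau$-measurable
probability vector with $\pi_i\ge\frac14\alpha_i$ for all $i$. Then there is a
forward solution on $[\tau,T]$, starting from $Y_\tau$, such that $Y_T=\xi$ and
\[
\E_\tau\int_\tau^T\big(1+|Z_t-z_t^0|\big)^rdt\le C_M\,\rho_\tau^{2-r}.
\]
\end{lemma}

\begin{proof}
Let $l$ be the first index with $\pi_l\ge\alpha_l$. Put $s=1-\lambda$ and
$\pi'=(\pi-\lambda\mathbf e_l)/s$. Since $\alpha_i\ge2\lambda$, this is a
probability vector with
\[
\pi_i'\ge\frac{\alpha_i}{4s}\ge\frac{\alpha_i}4+\frac{\lambda^2}2 .
\]
Apply Lemma \ref{split} with $x=y^l$ and $c=\sum\pi_i'y^i$. Outside $F$ we have
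$Y_{\tau'}=y_{\tau'}^l$, and we follow $(y^l,z^l)$, with the control $u^l$, until
$T$. On $F$, \eqref{bary} shows that $Y_{\tau'}$ again satisfies the hypothesis of
the present lemma, and we start a new round.

Let $F_j$ be the event that the first $j$ rounds all end in $F$, and let $\tau_j$
be the end of round $j$. By \eqref{lyap},
\[
\E_\tau\big[\mathbf 1_{F_j}\rho_{\tau_j}^{2-r}\big]\le(1-\lambda^2)^j\rho_\tau^{2-r}.
\]
Since $\rho^{2-r}\ge1$, the number of rounds is a.s.\ finite, and so $Y_T=\xi$.
During the rounds, $1+|Z-z^0|\le C_M\Lambda/\rho$. By \eqref{Lam} and
\eqref{lyap}, they contribute at most
$C_M\sum_{j\ge0}(1-\lambda^2)^j\rho_\tau^{2-r}$. After the last round,
$1+|Z-z^0|\le\Lambda$, which contributes at most $C_M$ by \eqref{Lam}.
\end{proof}

\subsection{The approximation theorem}

\begin{theorem}\label{lusin}
(Chattering of Lusin type) Let the system satisfy {\rm(A)} and be nondegenerate.
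Let $2\le r<\infty$. Assume {\rm(G$_r$)}, and assume \eqref{mall} if $r>2$. Let
$q\in\cR$ be such that $z^q\in L^r(\nu)$. Then there are strict controls
$v^\varepsilon$, $0<\varepsilon<1$, such that
\[
\nu\big(z^{v^\varepsilon}\ne z^q\big)\le\varepsilon
\]
and, as $\varepsilon\to0$,
\[
\|z^{v^\varepsilon}-z^q\|_r\to0,\qquad
\E\sup_t|y_t^{v^\varepsilon}-y_t^q|^2\to0,\qquad
J(v^\varepsilon)\to J(q).
\]
\end{theorem}

\begin{proof}
Write $(y,z)=(y^q,z^q)$ and $f(t,a)=(b,h)(t,y_t,z_t,a)$. By (G$_r$), Lemma
\ref{chatter} applies to $f$. Nondegeneracy will be used in the following form:
for every stopping time $\tau$,
\begin{equation}\label{merge}
\text{any two trajectories coincide on }[\tau,T],\text{ a.s.\ on }
\{\Gamma_\tau^\infty=0\}.
\end{equation}
Indeed, let $\ell$ be a measurable unit vector in the kernel of $Q_\tau^\infty$ on
this event, and let $\ell=0$ elsewhere. Then $\ell\cdot y_\tau^i$ does not depend
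on $i$, and by Lemma \ref{ref} Definition \ref{nondeg} applies.

If $\Gamma_0^\infty=0$, all controls have the same trajectory, and the theorem
follows from Lemma \ref{chatter}. Otherwise, fix $k_0\ge1$ with $\rho_0^{k_0}>0$.
Let $\varepsilon_k\in(0,2^{-k}\varepsilon]$ be numbers to be chosen in Step 2.

\emph{Step 1: the stages.} We construct a forward solution in stages
$k=k_0,k_0+1,\dots$ Stage $k$ takes place on an event $\Omega_k\in\F_{\tau_k}$ and
begins at the stopping time $\tau_k$. On $\Omega_k$ we require
$\rho_{\tau_k}^k>0$ and
\[
Y_{\tau_k}=y_{\tau_k}+\theta_k(c_{\tau_k}^k-y_{\tau_k}),
\]
where $\theta_k$ is $\F_{\tau_k}$-measurable and
\begin{equation}\label{ind}
0<\theta_k\le\varepsilon_k,\qquad
\E\big[\mathbf 1_{\Omega_k}\theta_k(\rho_{\tau_k}^k)^{2-r}\big]\le\varepsilon_k .
\end{equation}
We begin with $\Omega_{k_0}=\Omega$, $\tau_{k_0}=0$ and a small constant
$\theta_{k_0}$. Each stage has three parts.

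(a) \emph{Chattering.} Take the control $v$ given by Lemma \ref{chatter} at time
$\tau_k$, with $\eta=2^{-k}\theta_k$. Set $Z=z$ and solve
$dY=b(t,Y,z,v)\,dt+z\,dW$ forward. Put $V^k=(Y-y)/\theta_k$ and
\[
\tau_k'=\inf\big\{t\ge\tau_k:\ y_t+V_t^k\notin\Sigma_t^k
\ \text{ or }\ \rho_t^k\le\tfrac12\rho_{\tau_k}^k\big\}.
\]
We have $\tau_k'<T$, because $\rho_T^k=0$. We keep this solution on
$[\tau_k,\tau_k']$. By continuity, $y+V^k\in\Sigma^k$ on this closed interval, so
$|V^k|\le\Delta$ there. Consequently, on the same interval,
\begin{equation}\label{V}
|Y_t-y_t|\le\varepsilon\Delta,\qquad
|V_t^k-V_{\tau_k}^k|\le2^{-k}+L\Delta\,(t-\tau_k).
\end{equation}

(b) \emph{Splitting.} At time $\tau_k'$ we have $Y=(1-\theta_k)y+\theta_kc$, where
$c=\sum_{i\le k}\pi_iy^i$ for an $\F_{\tau_k'}$-measurable probability vector with
$\pi_i\ge\frac12\alpha_i^k$. Choose an $\F_{\tau_k'}$-measurable
$\theta_{k+1}\in(0,\varepsilon_{k+1}]$ so small that
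\begin{equation}\label{theta}
\theta_{k+1}\Delta\le\tfrac12\theta_k^2\rho_{\tau_k'}^k,\qquad
2\theta_{k+1}\Big(\frac{\kappa_{k+1}}{\kappa_k}\rho_{\tau_k'}^k\Big)^{2-r}
\le\varepsilon_{k+1}.
\end{equation}
Apply Lemma \ref{split} at time $\tau_k'$, with $M=k$, $s=\theta_k$, this process
$c$, and
\[
x=y+\theta_{k+1}(c^{k+1}-y).
\]
The first inequality in \eqref{theta} gives \eqref{start}. Put
$\Omega_{k+1}=\Omega_k\setminus F$. Let $\tau_{k+1}$ be the end of the splitting
on $\Omega_{k+1}$, and $T$ elsewhere. Since $\Gamma^{k+1}\ge\Gamma^k$, we have
$\rho^{k+1}\ge(\kappa_{k+1}/\kappa_k)\rho^k$. So Lemma \ref{split}(i), (iii) and
the second inequality in \eqref{theta} show that the requirements for stage $k+1$
are met.

(c) \emph{Landing.} On $F$, the splitting ends within distance $\rho^k$ of $c$. By
\eqref{bary}, Lemma \ref{land} applies with $M=k$. It completes the solution up to
time $T$ on this event.

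\emph{Step 2: the exceptional set.} Let $\cE_k\subset[0,T]\times\Omega$ be the set
covered by parts (b) and (c) of stage $k$, and let $\cE=\bigcup_k\cE_k$. On
$\cE_k$, Lemma \ref{split}(ii) gives
\begin{equation}\label{R}
|Z|\le|z|+|z^0|+R,\qquad R\ge1,
\end{equation}
with $R=C_k\Lambda^k/\rho^k+\varepsilon_{k+1}\Lambda^{k+1}$ in part (b) and
$R=1+|Z-z^0|$ in part (c). Recall that $\rho_{\tau_k'}^k\ge\frac12\rho_{\tau_k}^k$.
By \eqref{Lam}, \eqref{lyap}, Lemma \ref{land} and \eqref{ind},
\begin{align*}
\int_{\cE_k}R^r\,d\nu
&\le C_k\,\E\big[\mathbf 1_{\Omega_k}\theta_k(\rho_{\tau_k}^k)^{2-r}\big]
+C_{k+1}\varepsilon_{k+1}\\
&\le C_k\varepsilon_k+C_{k+1}\varepsilon_{k+1}.
\end{align*}
The constants $C_k$ do not depend on the numbers $\varepsilon_j$. We can therefore
fix these numbers in advance so that
\begin{equation}\label{small}
\nu(\cE)\le\int_\cE R^r\,d\nu\le\varepsilon .
\end{equation}

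\emph{Step 3: the end of the construction.} Let $\tau_\infty=\lim\tau_k$ and
$\Omega_\infty=\bigcap_k\Omega_k$. We claim that $\Gamma_{\tau_\infty}^\infty=0$.
Outside $\Omega_\infty$ this holds because $\tau_\infty=T$. Consider a path in
$\Omega_\infty$ with $\Gamma_{\tau_\infty}^\infty>0$, and choose $M$ with
$\rho_{\tau_\infty}^M>0$. Both $\tau_k$ and $\tau_k'$ tend to $\tau_\infty$, and
$y+V^k=c^k$ at time $\tau_k$. By \eqref{V} and the uniform convergence of
$\Gamma^k$ and $c^k$,
\[
\rho_{\tau_k'}^k/\rho_{\tau_k}^k\to1,\qquad
y_{\tau_k'}+V_{\tau_k'}^k-c_{\tau_k'}^k\to0 .
\]
For large $k$, the strict inequalities $\rho^k>\frac12\rho_{\tau_k}^k$ and
$|y+V^k-c^k|<\rho^M$ thus hold at $\tau_k'$, and by continuity shortly afterwards.
In view of \eqref{ball}, this contradicts the definition of $\tau_k'$. The claim
is proved.

By \eqref{R} and \eqref{small}, the process $Z$ constructed so far is in
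$L^r(\nu)$. So on $\Omega_\infty$ the solution extends continuously to
$\tau_\infty$, and $Y_{\tau_\infty}=y_{\tau_\infty}$ because $\theta_k\to0$. After
$\tau_\infty$, we use the control given by Lemma \ref{chatter} at time
$\tau_\infty$ with $\eta=\varepsilon$. By \eqref{merge}, its trajectory on
$[\tau_\infty,T]$ is $(y,z)$, and we set $(Y,Z)=(y,z)$ there.

We now have a forward solution on $[0,T]$ with $Y_T=\xi$ and $Z\in L^r(\nu)$. It is
therefore the trajectory of the strict control $v=v^\varepsilon$ obtained by
pasting the controls used above.

\emph{Step 4: convergence.} Outside $\cE$ we have $Z=z$ and
$|Y-y|\le\varepsilon\Delta$. Since $z,z^0\in L^r(\nu)$, \eqref{R} and
\eqref{small} give
\begin{equation}\label{onE}
\int_\cE\big(1+|y|^2+|z|^r+|Z|^r\big)\,d\nu\to0\qquad(\varepsilon\to0).
\end{equation}
This proves the two assertions on $z^{v^\varepsilon}$. By \eqref{diff},
$|Y-y|\le\Delta$ everywhere, so $\|Y-y\|_1\to0$. It\^o's formula for $|Y-y|^2$ and
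Doob's inequality give
\[
\E\sup_t|Y_t-y_t|^2\le\varepsilon^2\Delta^2+4B\|Y-y\|_1+\|Z-z\|_2^2
+C\Delta\|Z-z\|_2\to0 .
\]
Finally,
\begin{align*}
J(v)-J(q)={}&g(Y_0)-g(y_0)+\int_\cE\big[h(t,Y,Z,v)-h(t,y,z,q)\big]d\nu\\
&+\int_{\cE^c}\big[h(t,Y,z,v)-h(t,y,z,v)\big]d\nu\\
&+\int_{\cE^c}\big[h(t,y,z,v)-h(t,y,z,q)\big]d\nu .
\end{align*}
We have $|Y_0-y_0|\le\varepsilon\Delta$. The first integral tends to $0$ by (G$_r$)
and \eqref{onE}, and the second by dominated convergence. The set $\cE^c$ is the
union of the intervals on which Lemma \ref{chatter} was used, so the third
integral is at most $\sum_k2^{-k}\varepsilon+\varepsilon\le2\varepsilon$ in
absolute value.
\end{proof}

\begin{corollary}\label{cor}
Let the system be nondegenerate and satisfy {\rm(A)} and \eqref{mall}. Suppose
that, for some $2<r<\infty$ and $c>0$,
\[
c|z|^r-C\le h(t,y,z,a)\le C(1+|y|^2+|z|^r).
\]
Then the two values in \eqref{nogap} are finite and equal. In particular, an
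optimal strict control is also optimal among relaxed controls.
\end{corollary}

\begin{proof}
The control $u^0$ has finite cost. Both values are bounded below, by \eqref{diff}
and the continuity of $g$. If $J(q)<\infty$, then $z^q\in L^r(\nu)$, and Theorem
\ref{lusin} gives $\inf_\cU J\le J(q)$.
\end{proof}

\begin{remark}
Assumption \eqref{mall} cannot be omitted for $r>2$, nor replaced by a bound
which is merely square integrable in time. Indeed, take $\Phi(x)=x^r$ in Lemma
\ref{rigid}{\rm(ii)}. The system \eqref{model} is then nondegenerate by Lemma
\ref{suff}, and its terminal condition satisfies $|D_t\xi|\le T\varphi(t)$ with
$\varphi\in L^2(0,T)$, yet Theorem \ref{gap} gives a gap. We do not know whether
nondegeneracy can be removed from Theorem \ref{lusin} and Corollary \ref{cor}
when $n\ge2$.
\end{remark}

\end{document}
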